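# Filtered Voting: Provably Secure Federated Learning beyond the Vote Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLCert trains one model per group of clients and takes a majority vote. Its main theorem certifies an input when the gap between the two largest vote shares exceeds $2\eta$, where $\eta$ is the fraction of groups that malicious clients can reach. It gives no guarantee for the remaining inputs. We strengthen this theorem by reweighting the same models, using only their predictions on the unlabeled test set. Let $\sigma^2$ bound the largest eigenvalue of the covariance of the clean predictions. Our polynomial-time rule keeps the certificate above at every input. In addition, under any attack, the inputs that have gap at least $\gamma$ and change their label form a fraction at most $52\sigma^2\eta/((1-2\eta)\gamma^2)$ of the test set. For disjoint groups this bound is optimal up to a constant factor. We also give a task with $n$ clients and groups of size $k$ on which $O(\sqrt{n/k})$ malicious clients reduce every defense that treats test inputs separately to near-chance accuracy. On this task our rule withstands $n/(4k)$ malicious clients, and an exponential-time rule withstands $n/4$.

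## I. Introduction

In federated learning (FL), clients train a shared model while keeping their data [2]. The server cannot inspect what a client does, so a few malicious clients can degrade the model [3] or plant a backdoor in it [4].

Cao, Zhang, Jia, and Gong [1] proposed FLCert as a defense that works with any base FL algorithm. It forms $N$ groups of clients, trains a model in each, and predicts by majority vote. If malicious clients reach a fraction $\eta$ of the groups, they can reduce the gap between two vote shares by at most $2\eta$. Every input with a larger gap therefore keeps its label. Cao et al. showed that this is tight for the majority vote at one input.

Certified accuracy, however, concerns a whole test set, and FLCert counts every input with a smaller gap as lost. To overturn many such inputs, the *same* corrupted models must push in a common direction on all of them. This correlation is visible to the server, but a vote taken separately at each input cannot use it.

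**Our work:** We regard each model's predictions on the test set as one vector. A spectral filter assigns weights to these vectors, and the ensemble takes a weighted vote. The groups and their training are unchanged, and no labels are needed.

**Theory:** Our main theorem has two conclusions. The first is the certificate of [1], with no loss in its constant. The second bounds the sum of the squared gaps of all inputs that an attack overturns. Both require an upper bound on a quantity we call the *dispersion* of the clean models. The bound 1 is always valid and gives back FLCert. We prove a matching impossibility result, and we give variants that need no dispersion bound.

**Algorithm:** The filter does not need to know the number of malicious clients. Thus one deployed ensemble carries certificates for all attack sizes, as in FLCert.

**Evaluation:** Our evaluation is analytical. Suppose clients are i.i.d. and the test set has many independent parts. With disjoint groups, FLCert certifies a lead of $\Delta$ votes against about $\Delta/2$ clients. We certify all such inputs, except for an $\varepsilon$ fraction of the test set, against $\Omega(\min\{\varepsilon\Delta^2,N\})$ clients.

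The paper makes three contributions:

- A polynomial-time rule that retains the certificate of FLCert and adds a joint certificate for the inputs it leaves uncertified (Theorem 1).
- Upper and lower bounds that determine the best joint certificate for every grouping, up to a constant factor (Theorems 2 and 3).
- A polynomial separation from all defenses that decide each test input separately (Theorems 4 and 5).

Proofs follow the references.

## II. Related Work

### A. Certified Defenses against Poisoning Attacks

FLCert is the client-level counterpart of certified bagging [5] and deep partition aggregation [6]. Finite aggregation [7] obtains better certificates from overlapping groups, and run-off election [8] uses the models' scores in a second round. Recent work sharpens certificates through white-box analysis [9] or $f$-divergences [10], or changes how clients are grouped [11]. All of these methods combine the models' outputs separately at each test input.

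The closest earlier result is the collective certificate of Chen et al. [12]. They use an integer program to compute exactly how many majority-vote predictions one attack can overturn. Such a certificate cannot exceed the true robustness of the majority vote. We change the vote, and Theorem 5 shows that this goes beyond that limit.

### B. Robust Aggregation

Robust aggregation of predictions on shared unlabeled data appears in federated distillation [13], [14]. Spectral structure across many items has also been used against adversarial raters in crowdsourcing [15].

We use the filtering method of Diakonikolas et al. [16]. The multiplicative update, and the invariant that more weight is removed from corrupted points than from clean ones, are standard; see Zhu, Jiao, and Steinhardt [17]. Their filter has squared error $O(\sigma^2\eta/(1-2\eta)^2)$. Chen, Sridharan, and Steurer [18] reached the optimal $O(\sigma^2\eta/(1-2\eta))$ with a sum-of-squares program that takes $\eta$ as input.

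We claim no new rate for mean estimation. We observe that the filter invariant is exactly what preserves the FLCert certificate, and we design a stopping test that gives both this invariant and the optimal rate without knowing $\eta$. Our exponential-time rule applies the minimum-distance and resilience principles [19], [20] to deletions of clients.

## III. Proposed Filtered Voting

### A. Overview

There are $n$ clients, $L$ labels, and an unlabeled test set $\mathcal D$ of size $d$. The server fixes groups $G_1,\dots,G_N$, and each group trains a model with a deterministic base algorithm. As in [1], different groups may use different algorithms.

Write $f_g$ for the model of group $g$ without an attack and $f'_g$ for its model under attack. A group is *corrupted* if it contains a malicious client, in which case $f'_g$ is arbitrary. Otherwise $f'_g=f_g$. The attacker may know all data, the groups, $\mathcal D$, and the defense.

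### B. Grouping the Clients

Let $\eta(m)$ be the largest fraction of groups met by a set of at most $m$ clients. Our results allow any grouping. The two groupings of [1] are the following.

1. **Complete grouping (FLCert-P).** The groups are all $k$-subsets of the clients, and $\eta(m)=1-\binom{n-m}{k}/\binom nk\le mk/n$.
2. **Disjoint grouping (FLCert-D).** Here $\eta(m)\le m/N$, with equality if $m\le N$ and no group is empty.

For a sampled list of $k$-subsets, our results hold with the function $\eta$ of that list.

### C. Ensemble Global Model

Let $p_j(x)$ be the fraction of clean models that predict $j$ at $x$. The clean majority label and its *gap* are

$$
y(x)=\arg\max_j p_j(x),\qquad \gamma(x)=p_{y(x)}(x)-\max_{j\ne y(x)}p_j(x).
$$

Ties always go to the smallest label. The *vote vector* of group $g$ is

$$
v_g=d^{-1/2}\big(\mathbf 1[f_g(x)=j]\big)_{x\in\mathcal D,\ j\le L}\in\mathbb R^{dL},
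$$

and $v'_g$ is defined likewise from $f'_g$. With $\mu=\frac1N\sum_g v_g$, the *dispersion* of the clean models is

$$
\lambda=\lambda_{\max}\Big(\frac1N\sum_g(v_g-\mu)(v_g-\mu)^\top\Big).
$$

The matrix has trace $1-\|\mu\|^2$, so $\lambda<1$. The dispersion can be small even when the models are individually inaccurate, provided that they err on different inputs.

**Algorithm 1: Computing the weights**

*Input:* $v'_1,\dots,v'_N$ and $\sigma\ge0$.

1. Set $w_g=1/N$ for all $g$.
2. Put $W=\sum_g w_g$ and $\mu_w=W^{-1}\sum_g w_gv'_g$. Let $u$ be a top unit eigenvector of $\sum_g w_g(v'_g-\mu_w)(v'_g-\mu_w)^\top$, and put $a_g=\langle u,v'_g\rangle$.
3. For each interval $I=[s,t]$ with endpoints $s\le t$ among the $a_g$, put
$$
\tau_g=\operatorname{dist}(a_g,I)^2,\qquad
\theta=\frac1W\max\Big\{\sum_{a_g<s}w_g,\ \sum_{a_g>t}w_g\Big\}.
$$
Call $I$ *violated* if $\theta<1/2$ and $\sum_g w_g\tau_g>2\sigma^2/(1-2\theta)$.
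4. If no interval is violated, return $w$. Otherwise choose a violated interval, multiply each positive $w_g$ by $1-\tau_g/\max_{i:w_i>0}\tau_i$, and go to step 2.

The *filtered vote* predicts $\arg\max_j\sum_g w_g\mathbf 1[f'_g(x)=j]$.

Each update sets at least one weight to zero. It leaves the weight inside $I$ unchanged, and that weight is positive because $\theta<1/2$. Hence the algorithm stops after fewer than $N$ updates, with $W>0$.

## IV. Security Analysis

### A. Certified Security Level

Theorem 1 of [1] certifies $x$ against $m$ malicious clients, for the complete grouping, when a lower bound on $\gamma(x)$ exceeds $2\eta(m)$. Theorem 4 of [1] does the same for disjoint groups with threshold $2m/N$, and allows equality when tie-breaking favors $y(x)$. The largest such $m$ is the certified security level of $x$.

To cover the other inputs, define the *damage* of a prediction $\hat y$ as

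$$
\operatorname{Dam}=\frac1d\sum_{x\in\mathcal D:\ \hat y(x)\ne y(x)}\gamma(x)^2 .
$$

For every $\gamma>0$, the overturned inputs with gap at least $\gamma$ form a fraction at most $\operatorname{Dam}/\gamma^2$ of $\mathcal D$.

### B. Deriving the Certificates

Let $h$ and $b$ be the total weights of the uncorrupted and corrupted groups. Initially $h-b\ge1-2\eta(m)$, and we show that filtering never decreases $h-b$. The weighted lead of one label over another is at least its clean lead minus $1-(h-b)$, which gives the certificate of [1]. When the filter stops, no direction has large variance, which bounds $\|\mu_w-\mu\|$ and hence the damage.

**Theorem 1.** *Fix any grouping, any base algorithm, and any $\sigma^2\ge\lambda$. Suppose that at most $m$ clients are malicious and $\eta=\eta(m)\le1/2$. The output of Algorithm 1 has the following properties.*

*(a) For every input $x$, whether or not it lies in $\mathcal D$, and all labels $i,j$,*

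$$
\sum_g w_g\big(\mathbf 1[f'_g(x)=i]-\mathbf 1[f'_g(x)=j]\big)\ \ge\ p_i(x)-p_j(x)-2\eta .
$$

*In particular, the filtered vote predicts $y(x)$ whenever $\gamma(x)>2\eta$. Without an attack the weights remain uniform.*

*(b) If $\eta<1/2$, the filtered vote satisfies*

$$
\operatorname{Dam}\ \le\ 26\,\sigma^2\,\frac{2\eta}{1-2\eta}. \tag{1}
$$

Part (a) contains the conclusions of Theorems 1 and 4 of [1], including the tie case. It also applies to inputs carrying a backdoor trigger that the server has never seen.

For $\sigma=1$ the filtered vote is the majority vote: apply the last sentence of (a) to the observed models, whose dispersion is below 1. Any other rule needs some condition on the clean models. Indeed, a rule that keeps the FLCert certificate for all federations must, by the case $m=0$, return the majority label whenever it is unique.

**Computing certified accuracy:** As in [1], the certificate is evaluated on a clean run, where one also checks $\lambda\le\sigma^2$. Sort the correctly classified inputs not certified by (a) in increasing order of gap. Let $\ell$ be the length of the longest prefix whose squared gaps sum to at most $d$ times the right side of (1). No attack overturns more than $\ell$ correct predictions, so the accuracy is at least the clean accuracy minus $\ell/d$. FLCert subtracts the entire list.

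The next theorem shows that (1) has the right order. It adapts the usual two-point bound for robust mean estimation (see [18]) to binary votes and overlapping groups. Put

$$
\kappa=\frac{\eta(2m)}{1-\eta(2m)} .
$$

**Theorem 2.** *Fix a grouping and $m$ with $0<\eta(2m)<1$, and a rational $\sigma^2\ge1/N$. Let $\gamma=\Delta/N$, where the integer $\Delta$ has the parity of $N\eta(2m)$ and $2\le\Delta\le N\eta(2m)$. There are a binary test set, base algorithms, and two clean federations, each with $\lambda\le\sigma^2$ and all gaps at least $\gamma-1/N$, with the following property. For every rule, possibly randomized, an attack by at most $m$ clients on one of the two federations makes the rule disagree with $y$ on an expected fraction at least*

$$
\tfrac12\min\{1,\ \sigma^2\kappa/\gamma^2\}
$$

*of the test set.*

For nonempty disjoint groups, $\kappa=2\eta/(1-2\eta)$. Theorem 1 is therefore optimal up to a constant factor for all $m<N/2$ and $\sigma^2\ge1/N$. Nothing is lost at gaps above $2\eta$, and below that threshold the unavoidable loss has order $\min\{1,\sigma^2\kappa/\gamma^2\}$. For any grouping with $\eta\le1/3$ we have $2\eta/(1-2\eta)\le6\kappa$, so (1) again matches Theorem 2.

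### C. Unknown Dispersion and Larger Attacks

A server that knows $m$ can do without $\sigma$. We give two rules.

The *tuned filter* runs Algorithm 1 with $\sigma^2=0$ and with every power of two $\sigma^2\in[1/(dN^2),1]$. It uses the smallest value whose final weight satisfies $W\ge1-2\eta(m)$.

The *search rule* works even when most groups are corrupted. For a set $T$ of clients, let $\mu(T)$ and $\mu'(T)$ be the means of $v_g$ and $v'_g$ over the groups disjoint from $T$. The rule chooses a set $\hat M$ of at most $m$ clients and a vector $c$ that minimize

$$
\max_{|T|\le m}\|\mu'(\hat M\cup T)-c\| ,
$$

and predicts $\arg\max_j c_{x,j}$ at $x\in\mathcal D$. Define $\rho=\max_{|T|\le2m}\|\mu(T)-\mu\|$.

**Theorem 3.** *Fix any grouping and any base algorithm, and suppose that at most $m$ clients are malicious.*

*(a) If $\eta=\eta(m)<1/4$, the tuned filter predicts $y(x)$ whenever $\gamma(x)>4\eta$, and it has $\operatorname{Dam}\le208\lambda\eta/(1-4\eta)$.*

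*(b) If $\eta(2m)<1$, the search rule has $\operatorname{Dam}\le8\rho^2\le8\lambda\kappa$.*

Part (b) matches Theorem 2, up to a constant, for every grouping. For the complete grouping it applies to all $m\le(n-k)/2$, whereas FLCert-P certifies nothing once $m\ge(n/k)\ln2$.

## V. Communication/Computation Cost Analysis

For a given grouping, the clients do exactly the work they do in FLCert. At the server, $\langle v'_g,v'_i\rangle$ is the agreement rate of two models on $\mathcal D$. All these rates take $O(N^2d)$ operations to compute, and Algorithm 1 needs nothing else. Counting an $N\times N$ eigendecomposition as $O(N^3)$ operations, the total is $O(N^2d+N^4)$. The weights are computed once and can be reused for later queries.

The tuned filter repeats the filtering $O(\log(dN))$ times. The search rule examines $n^{O(m)}$ sets of clients, so we use it only to determine what is achievable.

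## VI. Evaluation

### A. Setup

We quantify the gain in the following model, which Theorems 1–3 do not assume.

1. The clients' data are i.i.d.
2. Each group has $k$ members and applies the same base algorithm, which is symmetric in its members.
3. The test set splits into $K$ equal blocks, and the clean votes on different blocks are independent.

Assume $n\ge5$ and $k\le n/2$. The third condition holds, for example, when predictions on different blocks depend on independent parts of each client's data. Jordan [21] reports approximately independent errors for neural networks, although across training seeds rather than client groups.

### B. Results

**Theorem 4.** *In this model, let $r=N-1$ for $N=n/k$ disjoint groups, and let $r=n-1$ for the complete grouping. Then*

$$
\Pr(\lambda>6/r)\le N\,2^{-6K/r}.
$$

*For the complete grouping and $m\le n/4$, we also have $\Pr(\rho^2>12k/n)\le2^{\,n-6Kk/n}$.*

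Both probabilities are at most $2^{-5n}$ when $K\ge n^2$. For disjoint groups, $K$ of order $N\log N$ already makes the first one small.

Taking $\sigma^2=6/r$ gives the following numbers of tolerated clients for inputs with gap $\gamma$. The last three rows allow an $\varepsilon$ fraction of the test set to be overturned among those inputs. The two filtered votes also retain the guarantee of the first row.

| Rule | Malicious clients tolerated |
|---|---|
| FLCert-P or FLCert-D [1] | at most $\gamma n/k$ |
| Filtered vote, disjoint groups | $\Omega(\min\{\varepsilon\gamma^2n^2/k^2,\ n/k\})$ |
| Filtered vote, complete grouping | $\Omega(\min\{\varepsilon\gamma^2n^2/k,\ n/k\})$ |
| Search rule, complete grouping | $\lfloor n/4\rfloor$, if $\varepsilon\gamma^2\ge96k/n$ |

A sharper analysis of an existing vote cannot give this gain. To show this, we use a memorization task similar to one in [22]. Each client holds a separate record for each test input, and a model's output at $x$ depends only on its members' records for $x$.

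Call a rule *input-wise* if its prediction at $x$ is a possibly randomized function of all clients' records for $x$. On this task, that class contains every way of combining the models' outputs at $x$ with groups chosen independently of the data. In particular, it contains FLCert and the client-level versions of [5]–[8] and [12].

**Theorem 5.** *Let $n\ge5$, let $k\le n/2$ divide $n$, and let $1\le A\le\sqrt{n/k}$ and $d\ge n^2$. There are a random binary task and a base algorithm with the following properties.*

*(a) An attack by at most $2A\sqrt{n/k}$ clients holds the expected accuracy of every input-wise rule to at most $\frac12+\exp(-\frac A3\sqrt{n/k})$.*

*(b) The filtered vote with $N=n/k$ disjoint groups and $\sigma^2=6/(N-1)$ has expected error at most $O(1/A^2)+2^{-5n}$ under every attack by at most $n/(4k)$ clients. The search rule with the complete grouping has the same bound against $\lfloor n/4\rfloor$ clients.*

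Fix a large $A$ and let $N=n/k$ grow. Input-wise rules then fail at $O(\sqrt N)$ malicious clients. The filtered vote remains accurate at $N/4$, with each client training only one model.

## VII. Conclusion, Limitations, and Future Work

Filtered voting keeps the certificate of FLCert and adds an order-optimal certificate for the test set as a whole. It can tolerate polynomially more malicious clients than any input-wise defense.

The added guarantee limits how many predictions change. It does not raise the security level of one input singled out by the attacker. It is useful only when the dispersion is small, which strongly heterogeneous clients may prevent, and Theorem 1 does not apply if $\sigma^2$ is set below $\lambda$. We have not optimized the constants or run experiments, so we claim no gain on the benchmarks of [1]. Attaining the bound $O(\rho^2)$ of Theorem 3(b) in time polynomial in $N$ and $d$ is left open.

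## Proof of Theorem 1

Let $S$ and $B$ be the sets of uncorrupted and corrupted groups, with total weights $h$ and $b$. Thus $W=h+b$ and $0\le w_g\le1/N$. Since $v'_g=v_g$ on $S$, every unit vector $u$ satisfies

$$
\sum_{g\in S}w_g\langle u,v'_g-\mu\rangle^2\le\lambda\le\sigma^2. \tag{2}
$$

**Lemma 1.** *For any $c\in\mathbb R^{dL}$, the prediction $\hat y(x)=\arg\max_j c_{x,j}$ has $\operatorname{Dam}\le2\|c-\mu\|^2$.*

*Proof.* If $\hat y(x)=j\ne y=y(x)$, then $c_{x,j}\ge c_{x,y}$, so

$$
(\mu_{x,y}-c_{x,y})+(c_{x,j}-\mu_{x,j})\ge\gamma(x)/\sqrt d .
$$

The squares of these two terms sum to at least $\gamma(x)^2/(2d)$. Sum over $x$. ∎

**Lemma 2 (standard).** *Let vectors $z_g$ have weights $\omega_g\ge0$ with total $P$ and mean $c$, and let $V=\lambda_{\max}(\sum_g\omega_g(z_g-c)(z_g-c)^\top)$. If weights $0\le\omega'_g\le\omega_g$ have total $P'>0$ and mean $c'$, then*

$$
\|c'-c\|^2\le V\Big(\frac1{P'}-\frac1P\Big).
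$$

*Proof.* Assume $e=\|c'-c\|>0$, so that $P'<P$. Project $z_g-c$ on the direction of $c'-c$. The projections have mean $e$ under $\omega'$ and mean $-eP'/(P-P')$ under $\omega-\omega'$. Jensen's inequality gives

$$
V\ge P'e^2+\frac{P'^2e^2}{P-P'}=\frac{PP'}{P-P'}\,e^2 .\qquad ∎
$$

**Lemma 3.** *If $\lambda\le\sigma^2$ and $h\ge b$, an update of Algorithm 1 removes strictly more weight from $B$ than from $S$.*

*Proof.* Let $I=[s,t]$ be the violated interval. The weight removed from $g$ is proportional to $w_g\tau_g$, and $\sum_g w_g\tau_g>2\sigma^2/(1-2\theta)$. It therefore suffices to show

$$
\sum_{g\in S}w_g\tau_g\le\frac{\sigma^2}{1-2\theta}. \tag{3}
$$

Let $\bar a$ be the weighted mean of $a_g$ over $S$. The mean minimizes squared deviation, so (2) gives $\sum_S w_g(a_g-\bar a)^2\le\sigma^2$. If $\bar a\in I$, then $\tau_g\le(a_g-\bar a)^2$ and (3) follows.

Otherwise assume by symmetry that $\bar a>t$, and put $Q=\sum_S w_g(a_g-t)^2$. By Cauchy–Schwarz,

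$$
h(\bar a-t)\le\sum_{g\in S:\ a_g>t}w_g(a_g-t)\le\sqrt{\theta WQ}.
$$

Since $W\le2h$, this gives $h(\bar a-t)^2\le2\theta Q$. Hence

$$
Q=\sum_{g\in S}w_g(a_g-\bar a)^2+h(\bar a-t)^2\le\sigma^2+2\theta Q .
$$

As $\tau_g\le(a_g-t)^2$, we obtain (3). ∎

**Lemma 4.** *If $\lambda\le\sigma^2$, $h>b$, and step 3 finds no violated interval, then*

$$
\|\mu_w-\mu\|^2\le13\sigma^2\Big(\frac1{h-b}-1\Big).
$$

*Proof.* Put $\beta=b/W<1/2$, $\theta_0=(1+2\beta)/4<1/2$, and $R=2\sigma/\sqrt{h-b}$.

Let $t$ be the smallest value among the $a_g$ with weight at most $\theta_0W$ strictly above it. Let $s$ be the largest value with weight at most $\theta_0W$ strictly below it. Then $s\le t$, because $2\theta_0<1$. The interval $I=[s,t]$ has $\theta\le\theta_0$ and is not violated, so

$$
\sum_g w_g\tau_g\le\frac{2\sigma^2}{1-2\theta_0}=WR^2 .
$$

By the choice of $s$ and $t$, each of the sets $\{g:a_g\ge t\}$ and $\{g:a_g\le s\}$ has weight greater than $\theta_0W$. Its intersection with $S$ has weight greater than $\theta_0W-b=(h-b)/4$. With $a^*=\langle u,\mu\rangle$, inequality (2) then gives $t-a^*\le R$ and $a^*-s\le R$.

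Every point of $I$ is thus within $R$ of $a^*$, so $|a_g-a^*|\le\sqrt{\tau_g}+R$. Minkowski's inequality yields

$$
\sum_{g\in B}w_g(a_g-a^*)^2\le R^2\big(\sqrt W+\sqrt b\big)^2 .
$$

Let $V$ be the top eigenvalue in step 2. Then $V\le\sum_g w_g(a_g-a^*)^2$. Adding (2) to the last display gives

$$
V\le\frac{\sigma^2W}{h-b}\Big(1-2\beta+4\big(1+\sqrt\beta\big)^2\Big)\le\frac{12\sigma^2W}{h-b},
$$

because the bracket equals $5+8\sqrt\beta+2\beta\le6+4\sqrt2$.

Let $\mu_S$ be the weighted mean of the vote vectors over $S$. Apply Lemma 2 first to the observed vectors with weights $w_g$, and then to the clean vectors with weights $1/N$:

$$
\|\mu_w-\mu_S\|^2\le\frac{Vb}{hW}\le12\sigma^2\Big(\frac1{h-b}-\frac1h\Big),
\qquad
\|\mu_S-\mu\|^2\le\sigma^2\Big(\frac1h-1\Big).
$$

The triangle inequality and $(\sqrt{12X}+\sqrt Y)^2\le13(X+Y)$ finish the proof. ∎

We now prove the theorem. Initially $h-b\ge1-2\eta\ge0$, and Lemma 3 preserves this inequality. If $B$ is empty, Lemma 3 shows that no update can occur.

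Fix $x,i,j$ and put $e_g=\mathbf 1[f_g(x)=i]-\mathbf 1[f_g(x)=j]\in[-1,1]$. The sum $\sum_S w_ge_g$ is obtained from $\frac1N\sum_g e_g=p_i(x)-p_j(x)$ by removing total weight $1-h$. The corrupted groups contribute at least $-b$. Therefore

$$
\sum_g w_g\big(\mathbf 1[f'_g(x)=i]-\mathbf 1[f'_g(x)=j]\big)\ge p_i(x)-p_j(x)-\big(1-(h-b)\big). \tag{4}
$$

This proves (a). For $\eta<1/2$, Lemma 4 gives

$$
\|\mu_w-\mu\|^2\le13\sigma^2\,\frac{2\eta}{1-2\eta}, \tag{5}
$$

and Lemma 1 gives (b). ∎

## Proof of Theorem 2

Choose a set $M$ of at most $2m$ clients that attains $\eta(2m)$. Let $U$ be the set of groups meeting $M$ and $O$ the set of remaining groups. Write $N_1=|U|$ and $N_0=|O|$, so that $\kappa=N_1/N_0$. Put $\phi=\min\{1,\sigma^2\kappa/\gamma^2\}$, and use the labels $\pm1$.

*The votes.* We define two tables $Y^+$ and $Y^-$, with a row for each group and a column for each test input. On a fraction $1-\phi$ of the inputs, all entries of both tables are $+1$. Call the other inputs *contested*.

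The contested columns of $Y^+$ run, equally often, through all sign vectors whose sum over $U$ is $\Delta$ and whose sum over $O$ lies in $\{-1,0,1\}$. The parity condition ensures that such vectors exist. A suitable $d$ exists because $\phi$ is rational. The table $Y^-$ is obtained by negating the entries in $U$ of every contested column.

A contested input has majority label $\pm1$ in $Y^\pm$, with gap at least $(\Delta-1)/N$. All other inputs have gap 1.

*The dispersion.* For either table, let $\Gamma$ be the average of $zz^\top$ over its contested columns $z$. Let $H$ be the projection onto zero-sum vectors in $\mathbb R^N$. The covariance of the vote vectors has the same nonzero eigenvalues as their centered Gram matrix divided by $N$. Thus

$$
\lambda=\frac{\phi}{2N}\,\lambda_{\max}(H\Gamma H).
$$

The $U\times O$ block of $\Gamma$ vanishes, by the symmetry that negates the entries in $O$. Each diagonal block has unit diagonal and constant off-diagonal entries.

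The zero-sum vectors supported on $U$ therefore share one eigenvalue. By the trace, it is at most $N_1/(N_1-1)\le2$. The same bound holds for $O$ when $N_0\ge2$. Apart from the constants, the only remaining eigendirection of $H\Gamma H$ is $\zeta=\mathbf 1_U/N_1-\mathbf 1_O/N_0$. Its eigenvalue is

$$
\frac{\zeta^\top\Gamma\zeta}{\|\zeta\|^2}
\le\Big(\frac{\Delta^2}{N_1^2}+\frac1{N_0^2}\Big)\frac{N_1N_0}{N}
\le\frac{N\gamma^2}{\kappa}+1 .
$$

Hence $\lambda\le\max\{1/N,\ \phi\gamma^2/(2\kappa)+1/(2N)\}\le\sigma^2$.

*The attack.* In the federation $\mathbf C^\pm$, every client in $M$ stores the tag $\pm$, and the other clients store no tag. A group $g\in U$ outputs row $g$ of the table named by its first tagged member. A group in $O$ outputs its row, which is the same in both tables. Thus $\mathbf C^\pm$ produces $Y^\pm$.

Split $M$ into two parts of size at most $m$. Let $\mathbf C'$ have tag $+$ on one part and tag $-$ on the other. It arises from each of $\mathbf C^+$ and $\mathbf C^-$ by changing at most $m$ clients. On every contested input, the rule's answer on $\mathbf C'$ disagrees with at least one of the two clean labels. The two expected disagreement fractions therefore sum to at least $\phi$. ∎

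## Proof of Theorem 3

(a) If $\lambda>0$, the clean models disagree at some $x\in\mathcal D$. Their covariance then has trace at least $(1-\max_jp_j(x))/d\ge1/(dN)$ and rank at most $N$. Hence $\lambda\ge1/(dN^2)$. So, whether or not $\lambda=0$, the grid contains a value $\sigma_0^2\in[\lambda,2\lambda]$.

By Lemma 3, the run with $\sigma_0$ removes at most twice the initial corrupted weight, and so ends with $W\ge1-2\eta$. The selected value $\sigma$ is therefore at most $\sigma_0$. Its final weights satisfy $h-b=W-2b\ge1-4\eta$, and (4) gives the claim for $\gamma(x)>4\eta$.

These weights have no violated interval for $\sigma$, and hence none for $\sigma_0$. Lemmas 4 and 1, applied with $\sigma_0$, give $\operatorname{Dam}\le26\cdot2\lambda\cdot4\eta/(1-4\eta)$.

(b) Since $\eta(2m)<1$, all the means used by the rule are defined. Let $M$ be the malicious set. For every $T$ with $|T|\le m$ we have $\mu'(M\cup T)=\mu(M\cup T)$. The pair $(M,\mu)$ thus has objective value at most $\rho$, and so does the minimizer $(\hat M,c)$. Taking $T=M$ in its objective gives

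$$
\|c-\mu\|\le\|c-\mu'(\hat M\cup M)\|+\|\mu(\hat M\cup M)-\mu\|\le2\rho . \tag{6}
$$

Lemma 1 gives $\operatorname{Dam}\le8\rho^2$. Any set of at most $2m$ clients is avoided by a fraction at least $1-\eta(2m)$ of the groups, so Lemma 2 gives $\rho^2\le\lambda\kappa$. ∎

## Proof of Theorem 4

We use three known facts.

- **Matrix Chernoff bound** (a consequence of [23, Theorem 1.1]). Let $X$ be a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $R$. If $s>0$ and $s\ge2e\|\mathbb EX\|$, then $\Pr(\|X\|\ge s)\le q\,2^{-s/R}$.
- **Variance of a U-statistic** [24]. The average of a symmetric kernel $\psi$ over all $k$-subsets of $n'\ge k$ i.i.d. variables has variance at most $(k/n')\operatorname{Var}\psi$.
- **Representations of the symmetric group** [25]. For $n\ge5$, every irreducible representation of $S_n$ other than the trivial and sign representations has dimension at least $n-1$.

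Let $X_{gi}=\langle v_g-\mu,v_i-\mu\rangle/N$, so that $\lambda=\|X\|$. Splitting the inner product over the blocks writes $X$ as a sum of $K$ independent positive semidefinite matrices, each of trace at most $1/K$. The matrix $\mathbb EX$ has trace at most 1 and annihilates constant vectors.

For disjoint groups, $\mathbb EX$ commutes with all permutations of the groups. It is therefore a scalar on the $(N-1)$-dimensional space of zero-sum vectors.

For the complete grouping, $\mathbb EX$ commutes with the action of $S_n$ on $k$-subsets. The zero-sum functions on $k$-subsets contain no trivial representation, since the action is transitive. They contain no sign representation, since each $k$-subset is fixed by some transposition. Every nonzero eigenvalue thus has multiplicity at least $n-1$.

In both cases $\|\mathbb EX\|\le1/r$. The Chernoff bound with $s=6/r$ and $R=1/K$ proves the first claim.

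For the second claim, fix $T$ with $|T|\le2m\le n/2$. Up to the factor $d^{-1/2}$, a coordinate of $\mu$ is a U-statistic $Z$ on all $n$ clients. The same coordinate of $\mu(T)$ is the U-statistic $Z_T$ with the same kernel on at least $n/2$ clients.

Since $Z$ is the average of $Z_T$ over all sets of size $|T|$, symmetry gives $\operatorname{Cov}(Z_T,Z)=\operatorname{Var}Z$. Therefore $\mathbb E(Z_T-Z)^2\le\operatorname{Var}Z_T$. At each input, the kernel variances of the $L$ labels sum to at most 1. It follows that

$$
\mathbb E\|\mu(T)-\mu\|^2\le2k/n .
$$

The variable $\|\mu(T)-\mu\|^2$ is a sum of $K$ independent terms in $[0,2/K]$. Apply the Chernoff bound with $q=1$ and $s=12k/n$, and take a union bound over at most $2^n$ sets $T$. ∎

## Proof of Theorem 5

Put $\xi=A/\sqrt{nk}\le1/k$. The true labels $y^*(x)\in\{\pm1\}$ are independent and uniform. The record of client $i$ for $x$ is a pair $(Z_{i,x},E_{i,x})$. Here $Z_{i,x}$ equals $y^*(x)$ with probability $\xi$ and is 0 otherwise, and $E_{i,x}$ is a fair sign. All these variables are independent given the labels.

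A group $G$ predicts the sign of $\sum_{i\in G}Z_{i,x}$. If that sum is zero, it predicts $\prod_{i\in G}E_{i,x}$. Given the labels, this is the model of Section VI with $K=d$. The expected lead of the true label is

$$
\gamma_0=1-(1-\xi)^k\ge\frac{\xi k}2=\frac A2\sqrt{\frac kn}.
$$

(a) The attacker selects each client independently with probability $\xi/(1+\xi)$. A selected client sets $Z_{i,x}=-y^*(x)$ for every $x$.

For a fixed $x$, and given $y^*(x)$, the resulting $Z_{i,x}$ are independent across clients. Each takes the values $+1$ and $-1$ with probability $\xi/(1+\xi)$ apiece. The records for $x$ are therefore independent of $y^*(x)$, and every input-wise rule has expected accuracy $1/2$.

By the scalar Chernoff bound, more than $2\xi n=2A\sqrt{n/k}$ clients are selected with probability at most $e^{-\xi n/3}$. The attacker does nothing in that event, which raises the expected accuracy by at most this probability.

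(b) Condition on the labels and put $\bar\mu=\mathbb E\mu$. For both groupings, $\mathbb E\|\mu-\bar\mu\|^2\le k/n$. This follows from independence for disjoint groups and from the U-statistic bound for the complete grouping.

The proof of Lemma 1, with $\bar\mu$ in place of $\mu$, bounds the error rate of the prediction made from a vector $c$ by

$$
\frac{2\|c-\bar\mu\|^2}{\gamma_0^2}\le\frac{16n}{A^2k}\Big(\|c-\mu\|^2+\|\mu-\bar\mu\|^2\Big). \tag{7}
$$

For each of the two rules, the relevant bound of Theorem 4 fails with probability at most $2^{-5n}$. When it holds, the following estimates are valid for all permitted attacks at once.

- For the filtered vote, $\eta\le1/4$, so (5) gives $\|\mu_w-\mu\|^2\le78/(N-1)\le156k/n$.
- For the search rule, (6) gives $\|c-\mu\|^2\le4\rho^2\le48k/n$.

Substituting into (7) and taking expectations bounds the error by $O(1/A^2)+2^{-5n}$. ∎
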